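\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hm}{\mathsf{H}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Convergence Behaviors of Task-specific ADMM Without Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The GO-ADMM of Liu, Mu and Zhang lets an arbitrary module, such as a neural network, propose a solution of the smooth ADMM subproblem. The proposal is accepted if it reduces a residual by a factor $\eta$. The known convergence theorem needs a strongly convex loss, its range of $\eta$ vanishes with the modulus of strong convexity, and its rate concerns only the best iterate. We prove the conclusions of that theorem, for the unchanged algorithm, for every convex loss with Lipschitz gradient and an explicit range of $\eta$ that involves no modulus. The squared optimality residual of the last iterate is $O(k^{-1+\chi})$, where $\chi$ is explicit and of order $\eta^2$. The rate improves to $o(1/k)$ if the loss has any positive curvature at the solution, and it is linear for piecewise linear-quadratic problems. Two constructions show that these results are sharp up to constant factors. The first determines the order of the largest safe $\eta$ for all values of the problem parameters. The second shows that without strong convexity a loss of order $\eta^2$ in the exponent cannot be avoided.
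\end{abstract}

\begin{IEEEkeywords}
Task-specific ADMM, guidance from optimality, inexact splitting, last-iterate convergence, lower bounds.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{I}{mage} restoration, compressed sensing and regularized classification all balance a data term against a prior. After variable splitting they take the form
\begin{equation}\label{eq:model}
\min_{x,y}\ \Psi(x,y):=l(Qx)+g(y)\quad\text{s.t.}\quad Ax+By=c,
\end{equation}
where $x,y$ lie in Euclidean spaces, $l$ is a smooth convex loss and $g$ is a convex regularizer. The alternating direction method of multipliers (ADMM) \cite{GM} is a standard solver for \eqref{eq:model}. In practice one often inserts a denoiser or a trained network into its iterations, and the classical guarantees then no longer apply.

Liu, Mu and Zhang \cite{LMZ} restored such guarantees by a policy they call Guidance from Optimality (GO). In their GO-ADMM the module is unrestricted, but its output must reduce the residual of the $x$-subproblem by a factor $\eta$ relative to the previous accepted output. Let $\nabla l$ be $L$-Lipschitz, and let $\kappa$ be the ratio of the curvature of the loss to that of the quadratic part of the subproblem, as defined in \eqref{eq:kappa}. Their main theorem states that if $l$ is $\mu L$-strongly convex and
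\begin{equation}\label{eq:old}
0<\eta<\frac{\sqrt{2\mu}}{\sqrt{2\mu}+\sqrt{\kappa}},
\end{equation}
then the subproblem residual, the increment $B(y^{k+1}-y^k)$, the constraint violation and the objective error tend to zero. They also bound the smallest of the first $k$ squared residuals by $O(1/k)$.

The range \eqref{eq:old} is empty for the Huber, squared hinge and logistic losses, and it is small for every ill-conditioned loss. Its proof uses strong convexity to absorb the errors made by the module. Without strong convexity the module can push the iterates along flat directions of $l$, and their distance to the solution can indeed grow. We show that the method converges nevertheless. Table~\ref{tab} compares the guarantees.

\begin{table}[ht]
\centering
\renewcommand\arraystretch{1.25}
\caption{Guarantees for GO-ADMM with arbitrary modules. The squared residual $R_k$ is defined in \eqref{eq:R}.}\label{tab}
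\begin{tabular}{|c|c|c|c|c|}
\hline
Result & Condition on the smooth loss $l$ & Range of $\eta$ & Iterate & Rate of $R_k$\\
\hline\hline
\cite{LMZ} & strongly convex & \eqref{eq:old}, vanishes with $\mu$ & best & $O(1/k)$\\
\hline
Theorem~\ref{thm:main} & convex & \eqref{eq:new}, free of $\mu$ & last & $O(k^{-1+\chi})$\\
\hline
Theorem~\ref{thm:curved} & convex, curved at the solution & \eqref{eq:new}, free of $\mu$ & last & $o(1/k)$\\
\hline
Corollary~\ref{cor:plq} & $l,g$ convex piecewise linear-quadratic & \eqref{eq:new}, free of $\mu$ & last & linear\\
\hline
\end{tabular}
\end{table}

\subsection{Our Contributions}

We replace \eqref{eq:old} by
\begin{equation}\label{eq:new}
0<\eta<\frac{\sqrt2}{(1+\kappa)(\sqrt2+\sqrt\kappa)},
\end{equation}
and we set
\begin{equation}\label{eq:chi}
\tau=(1+\kappa)\eta,\qquad \chi=\frac{\kappa}{2}\Big(\frac{\tau}{1-\tau}\Big)^2 .
\end{equation}
Condition \eqref{eq:new} says exactly that $0<\tau<1$ and $\chi<1$. The results are as follows.

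\begin{itemize}
\item \emph{Strong convexity is removed.} Under \eqref{eq:new}, the squared residual of the last iterate and the objective error of the averaged iterate are $O(k^{-1+\chi})$. If $\chi<1/2$, the objective value of the last iterate converges too, so every assertion of \cite[Theorem~1]{LMZ} holds for every smooth convex loss.
\item \emph{Curvature affects only the rate.} On the same range \eqref{eq:new}, any positive curvature of $l$ at the solution gives the last-iterate rate $o(1/k)$ of exact ADMM. Piecewise linear-quadratic problems are solved at a linear rate.
\item \emph{The threshold is determined up to an absolute constant.} For all $\kappa>0$ and $\mu\in[0,1]$, the supremum $\eta^*$ of the safe tolerances satisfies
\[
\frac{\eta^*}{1-\eta^*}\asymp\frac1{\sqrt\kappa}\max\Big\{\sqrt\mu,\frac1{1+\kappa}\Big\}.
\]
\item \emph{The exponent has the right order.} For convex losses no uniform $O(1/k)$ bound holds for any $\eta>0$, even for the best iterate. When $\tau\le1/2$ and $\chi<1$, the worst-case loss in the exponent lies between $\chi/404$ and $\chi$.
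\end{itemize}

\section{Review of Related ADMMs}

\textbf{Numerical Schemes:}
Exact ADMM is an instance of Douglas--Rachford splitting, and it tolerates summable errors \cite{EB}. Its squared residual is nonincreasing and $O(1/k)$ \cite{HY}, and in fact $o(1/k)$ \cite{DY}. Davis and Yin \cite[Theorem~1]{DY} extend the latter rate to errors with $\sum_k\eps_k<\infty$ and $\sum_k k\eps_k^2<\infty$. The GO policy imposes neither condition. Relative-error methods \cite{EY,AGM} do not need strong convexity, but they use different tests, together with a correction step or an auxiliary sequence.

The test that compares the new residual with the warm-start residual goes back to Yue, Yang, Wang and Yuan \cite{YYWY}, who treat quadratic losses. Song, Yuan and Yue \cite{SYY} use it for strongly convex quadratic control problems. Liu, Xu and Yin \cite{LXY} study a related primal-dual method with a fixed number of warm-started inner steps, and their convergence theorem also assumes a strongly convex term.

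\textbf{Task-specific Schemes:}
Plug-and-play methods \cite{VBW} replace the prior step by a denoiser, and their convergence theory restricts that denoiser \cite{Ryu}. The safeguard of Heaton, Chen, Wang and Yin \cite{HCWY} allows arbitrary learned updates on convex problems, but it tests the fixed-point residual of the whole iteration. GO-ADMM \cite{LMZ}, the work closest to ours, tests only one subproblem. We know of no earlier convergence result for this test that covers all smooth convex losses.

Our analysis borrows the Douglas--Rachford variable from the classical theory \cite{EB}. Inequality \eqref{eq:res} is the perturbed monotonicity estimate from the proof of \cite[Theorem~1]{DY}, with one extra negative term retained. Direct sums of slow rotations, used in Theorem~\ref{thm:exp}, are a standard source of lower bounds for splitting methods; see \cite{DY}. The new point in the upper bounds is that the retained term pays for all later errors allowed by the GO policy. The new point in Theorem~\ref{thm:exp} is that the errors permitted by fast rotations can be spent on amplifying slower ones.

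\section{The GO-ADMM Scheme}

We recall the method of \cite{LMZ}. Fix $\beta>0$ and a matrix $W$ such that $H=W^\top W+\beta A^\top A$ is positive definite. Given $w^k=(x^k,y^k,\lambda^k)$, define
\begin{align*}
s^k&=W^\top Wx^k+A^\top\big(\lambda^k+\beta(c-By^k)\big),\\
\F^k(x)&=H^{-1}\big(s^k-Q^\top\nabla l(Qx)\big),\\
e^k(x)&=\nabla l(Q\F^k(x))-\nabla l(Qx).
\end{align*}
Iteration $k\ge0$ selects a point $\hat x^{k+1}$ with
\begin{equation}\label{eq:test}
\|e^k(\hat x^{k+1})\|\le\eta\,\|e^k(\hat x^{k})\|
\end{equation}
and then sets
\begin{equation}\label{eq:iter}
\begin{aligned}
x^{k+1}&=\F^k(\hat x^{k+1}),\\
y^{k+1}&\in\arg\min_y\ g(y)-\ip{\lambda^k}{By}+\tfrac\beta2\|Ax^{k+1}+By-c\|^2,\\
\lambda^{k+1}&=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-c).
\end{aligned}
\end{equation}
The candidates for $\hat x^{k+1}$ are $(1-\alpha)x^k+\alpha\mathcal D^k(x^k)$, where $\mathcal D^k$ is the module and $\alpha>0$ is reduced after each failed test. A numerical solver is the fallback. The test can always be met, since $e^k$ vanishes at the exact solution of the subproblem.

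We call any sequence satisfying \eqref{eq:test} and \eqref{eq:iter} a \emph{run}. As the modules are arbitrary, the runs are exactly the sequences that GO-ADMM can generate. The $y$-step gives $B^\top\lambda^k\in\partial g(y^k)$ for $k\ge1$. Discarding one iteration if necessary, we assume this for $k=0$ as well.

Write $e_k=e^k(\hat x^{k+1})$ and $\|w\|_M^2=\|Wx\|^2+\beta\|By\|^2+\|\lambda\|^2/\beta$. We add the two accuracy measures of \cite{LMZ}:
\begin{equation}\label{eq:R}
R_k=\|w^{k+1}-w^k\|_M^2+\|e_k\|^2/L .
\end{equation}
This quantity controls the remaining KKT conditions, because \eqref{eq:iter} gives
\begin{equation}\label{eq:kkt}
\begin{gathered}
\beta\|Ax^{k+1}+By^{k+1}-c\|^2\le R_k,\\
Q^\top\nabla l(Qx^{k+1})-A^\top\lambda^{k+1}=Q^\top e_k-W^\top W(x^{k+1}-x^k)+\beta A^\top B(y^{k+1}-y^k).
\end{gathered}
\end{equation}
Finally, $\kappa>0$ denotes any number with
\begin{equation}\label{eq:kappa}
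L\,\|QH^{-1}Q^\top\|\le\kappa .
\end{equation}
The left side equals $L\|\mathcal N\|_2^2$ in the notation of \cite{LMZ}.

\section{Theoretical Investigations}\label{sec:theory}

The following assumption is in force throughout. All proofs are in the Appendix.

\begin{assum}\label{ass}
The function $l$ is convex with $L$-Lipschitz gradient, and $g$ is closed, proper and convex. There is a KKT point $w^*=(x^*,y^*,\lambda^*)$, that is,
\[
Q^\top\nabla l(Qx^*)=A^\top\lambda^*,\qquad B^\top\lambda^*\in\partial g(y^*),\qquad Ax^*+By^*=c.
\]
\end{assum}

Put $z^*=Qx^*$, $p^*=\nabla l(z^*)$, $\Psi^*=\Psi(x^*,y^*)$ and $E_0=\|w^0-w^*\|_M^2+\|e_0\|^2/L$.

\subsection{Three Estimates}

Replace $(l,Q)$ by $(l(\cdot/\sqrt L),\sqrt LQ)$, and $(A,B,c,\lambda)$ by $(\sqrt\beta A,\sqrt\beta B,\sqrt\beta c,\lambda/\sqrt\beta)$. This maps runs to runs and preserves $\Psi$, $R_k$, $E_0$, $\kappa$ and $\mu$. \emph{In this subsection and in the Appendix we therefore take $L=\beta=1$.} Let
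\[
J=\begin{pmatrix}W\\A\end{pmatrix},\qquad N=QH^{-1}J^\top,\qquad G=NN^\top=QH^{-1}Q^\top,
\]
so that $H=J^\top J$ and $\|N\|^2=\|G\|\le\kappa$. For a point $w=(x,y,\lambda)$ and a trial gradient $p$, define the affine maps
\begin{gather*}
u(w)=(Wx,\ c-By+\lambda),\qquad v(w)=(Wx,\ c-By-\lambda),\\
X(w,p)=H^{-1}\big(J^\top u(w)-Q^\top p\big),\qquad Z(w,p)=QX(w,p)=Nu(w)-Gp,\\
T(w,p)=JX(w,p)-(0,\lambda).
\end{gather*}
Write $u^k=u(w^k)$, $v^k=v(w^k)$, $v^*=v(w^*)$, $p^k=\nabla l(Q\hat x^{k+1})$ and $z^k=Qx^{k+1}$. Then \eqref{eq:iter} gives
\[
x^{k+1}=X(w^k,p^k),\qquad v^{k+1}=T(w^k,p^k),\qquad e_k=\nabla l(z^k)-p^k .
\]

We compare each step with the exact step from the same point, which the algorithm never computes. Let $\bar x^k$ minimize $l(Qx)+\frac12\|Jx-u^k\|^2$, and put $\bar z^k=Q\bar x^k$ and $\bar p^k=\nabla l(\bar z^k)$. Then $\bar x^k=X(w^k,\bar p^k)$. Define
\[
r^k=v^k-T(w^k,\bar p^k),\qquad \delta^k=\bar p^k-p^k,\qquad q^k=\bar p^{k+1}-\bar p^k,\qquad \eps_k=\sqrt\kappa\,\|e_k\| .
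\]
With this notation,
\begin{equation}\label{eq:step}
v^{k+1}=v^k-r^k+N^\top\delta^k,\qquad z^k=\bar z^k+G\delta^k .
\end{equation}

In \cite{LMZ} the new error is bounded by the movement of the whole iterate. Our first estimate bounds it by the movement $q^k$ of the exact gradient alone.

\begin{prop}\label{prop:err}
For every $\eta>0$ and every run,
\begin{equation}\label{eq:err}
\|N^\top\delta^k\|\le\eps_k,\qquad \eps_{k+1}\le\tau\big(\eps_k+\sqrt\kappa\,\|q^k\|\big).
\end{equation}
\end{prop}

The same movement $q^k$ decreases the exact residual $r^k$. This yields a nonincreasing quantity that does not involve the distance to a solution.

\begin{prop}\label{prop:mono}
Every run satisfies
\begin{equation}\label{eq:res}
\|r^{k+1}\|^2\le\|r^k\|^2+\eps_k^2-2\|q^k\|^2 .
\end{equation}
Under \eqref{eq:new}, the quantity $V_k=\|r^k\|^2+\eps_k^2/(\chi(1-\tau))$ satisfies
\begin{equation}\label{eq:mono}
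V_{k+1}\le V_k-\frac{1-\chi}{\chi}\,\eps_k^2 .
\end{equation}
\end{prop}

Thus the errors are square summable. This does not keep $D_k=\|v^k-v^*\|$ bounded, but \eqref{eq:mono} limits its growth. Let
\[
\Gamma_k=\ip{\bar z^k-z^*}{\bar p^k-p^*}+\ip{B(y^k-y^*)}{\lambda^k-\lambda^*}.
\]
Both terms are nonnegative by monotonicity of $\nabla l$ and $\partial g$.

\begin{prop}\label{prop:growth}
Assume \eqref{eq:new}. Put $t_k=\big(k+1+\frac1{1-\tau}\big)/(1-\chi)$ and $\Phi_k=D_k^2+t_kV_k$. Then for all $K\ge1$,
\begin{equation}\label{eq:growth}
\Phi_K+2\sum_{k=0}^{K-1}\Gamma_k\le2K^\chi\,\Phi_0 .
\end{equation}
\end{prop}

\subsection{Convergence and Rates}

\begin{thm}\label{thm:main}
Under Assumption~\ref{ass} and \eqref{eq:new}, every run has the following properties.
\begin{enumerate}
\item $\sum_k\|e_k\|^2<\infty$, and there is a constant $C$ depending only on $\kappa$ and $\eta$ such that
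\[
R_k\le C\,E_0\,k^{-1+\chi}\qquad\text{for all }k\ge1 .
\]
In particular $e_k$, $B(y^{k+1}-y^k)$, $Ax^k+By^k-c$ and $Q^\top\nabla l(Qx^k)-A^\top\lambda^k$ tend to zero.
\item $|\Psi(x^k,y^k)-\Psi^*|=O(k^{\chi-1/2})$. Hence $\Psi(x^k,y^k)\to\Psi^*$ whenever $\chi<1/2$, that is, whenever
\[
\eta<\frac1{(1+\kappa)(1+\sqrt\kappa)} .
\]
\item The averages $(\tilde x^K,\tilde y^K)=\frac1K\sum_{k=1}^K(x^k,y^k)$ satisfy
\[
|\Psi(\tilde x^K,\tilde y^K)-\Psi^*|=O(K^{-1+\chi}),\qquad\|A\tilde x^K+B\tilde y^K-c\|=O(K^{-1+\chi/2}).
\]
\end{enumerate}
\end{thm}

The loss $\chi$ in the exponent disappears as soon as $l$ is curved at the single point $z^*$.

\begin{thm}\label{thm:curved}
In addition to Assumption~\ref{ass}, suppose that for some $\mu>0$ and $\varrho\in(0,\infty]$,
\begin{equation}\label{eq:curved}
\ip{\nabla l(z)-p^*}{z-z^*}\ge\mu L\|z-z^*\|^2\qquad\text{whenever }\|z-z^*\|\le\varrho .
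\end{equation}
Assume that either (i) \eqref{eq:new} holds, or (ii) $\varrho=\infty$ and \eqref{eq:old} holds. Then every run satisfies $\sum_kR_k<\infty$ and $\Psi(x^k,y^k)\to\Psi^*$. If $B$ has full column rank, $w^k$ converges to a KKT point. In case (i), moreover,
\[
R_k=o(1/k),\qquad|\Psi(x^k,y^k)-\Psi^*|=o(k^{-1/2}).
\]
\end{thm}

Case (ii) follows the argument of \cite{LMZ}. We include it so that the statement contains their theorem for all parameter values. Case (i) is new, and it needs no knowledge of $\mu$ or $\varrho$.

\begin{cor}\label{cor:plq}
Under Assumption~\ref{ass} and \eqref{eq:new}, suppose that $l$ and $g$ are piecewise linear-quadratic. Then along every run $R_k$ and $|\Psi(x^k,y^k)-\Psi^*|$ tend to zero R-linearly. If $B$ has full column rank, $w^k$ converges R-linearly to a KKT point.
\end{cor}

\begin{remark}\label{rem:ls}
For $l(z)=\frac12\|z-b\|^2$ and $\kappa\le1$, all these results hold with $\tau=\eta$, hence on the whole range \eqref{eq:old} with $\mu=1$. Indeed, in this case $e_k=(I+G)\delta^k$ and $e^{k+1}(\hat x^{k+1})=e_k+(I+G)q^k$. Since $\sqrt t/(1+t)$ increases on $[0,1]$, both inequalities in \eqref{eq:err} hold with $\eps_k=\sqrt\kappa\|e_k\|/(1+\kappa)$ and $\tau=\eta$. The proofs of the rates use the test \eqref{eq:test} only through \eqref{eq:err}.
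\end{remark}

\section{Applications}

In the examples below $B=-I$, and we assume that a minimizer exists.

\textbf{Image Restoration}: The denoising experiments of \cite{LMZ} use least squares with anisotropic total variation, $Q=I$ and $W=\sqrt2I$. One may then take $\kappa=1/2$. By Remark~\ref{rem:ls} and Corollary~\ref{cor:plq}, the iterates converge linearly for every module and every $\eta<2/3$. If least squares is replaced by the Huber loss, \eqref{eq:old} is empty, while Corollary~\ref{cor:plq} gives linear convergence for $\eta<4/9$. For an arbitrary convex loss with $L=1$, the choice $\eta=0.1$ gives $R_k=O(k^{-0.99})$.

\textbf{Classification}: The squared hinge loss with an $\ell_1$ penalty is covered by Corollary~\ref{cor:plq}. The logistic loss is not strongly convex, but its Hessian is positive definite everywhere, so \eqref{eq:curved} holds with a finite $\varrho$. Theorem~\ref{thm:curved} then gives convergence of the iterates and $R_k=o(1/k)$ for any finite convex regularizer.

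\section{Worst-case Results}

For $\kappa>0$ and $\mu\in[0,1]$, consider all instances that satisfy Assumption~\ref{ass} and \eqref{eq:kappa} and have a $\mu L$-strongly convex loss. Let $\eta^*=\eta^*(\kappa,\mu)$ be the supremum of the $\eta\in(0,1)$ such that $R_k\to0$ for every run on every such instance.

\begin{thm}\label{thm:threshold}
Let $\Xi=\kappa^{-1/2}\max\{\sqrt\mu,(1+\kappa)^{-1}\}$. There is an absolute constant $C_0$ such that
\[
\tfrac45\,\Xi\le\frac{\eta^*}{1-\eta^*}\le C_0\,\Xi\qquad\text{for all }\kappa>0,\ \mu\in[0,1].
\]
For $\mu=0$ the upper bound holds with $4$ in place of $C_0$.
\end{thm}

So \eqref{eq:old} has the right order when $\mu\ge(1+\kappa)^{-2}$, and \eqref{eq:new} has the right order for all smaller $\mu$.

\begin{remark}
No theorem can enlarge \eqref{eq:old} for all parameter values. Take $l(z)=z^2/2$, $Q=\sqrt2$, $W=1$, and let $A,B,c,g$ vanish. Then $\mu=1$, $\kappa=2$, and \eqref{eq:old} reads $\eta<1/2$. Here $\F^k(x)=x^k-2x$ and $e^k(x)=\sqrt2(x^k-3x)$, so $x^k=(-1)^k$, $\hat x^k=-x^k$ is a run with $\eta=1/2$.
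\end{remark}

The last result shows that the exponent in Theorem~\ref{thm:main} must depend on $\eta$.

\begin{thm}\label{thm:exp}
Let $\kappa,\eta$ satisfy \eqref{eq:new}, and put $\chi'=(1-\tau)^2\chi/101$. There is $c_0=c_0(\kappa,\eta)>0$ with the following property. For every $K\ge2$ there are an instance of dimension $O(\log K)$ satisfying Assumption~\ref{ass} and \eqref{eq:kappa}, and a run on it with $E_0>0$, such that
\[
\min_{0\le k\le K}R_k\ge c_0\,E_0\,K^{-1+\chi'} .
\]
\end{thm}

\section{Conclusions}

The GO policy makes ADMM with arbitrary modules convergent for every smooth convex loss, with a rate for the last iterate. Strong convexity enlarges the order of the safe tolerance only when $\mu$ exceeds $(1+\kappa)^{-2}$. Without it, the exponent of the worst-case rate drops by an amount of order $\eta^2$. We have not determined the exact constants in Theorems~\ref{thm:threshold} and~\ref{thm:exp}. We also leave open whether the objective value of the last iterate converges for $1/2\le\chi<1$ outside the settings of Theorem~\ref{thm:curved} and Corollary~\ref{cor:plq}.

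\appendices
\section{Proofs}

Recall that $L=\beta=1$. We use the Baillon--Haddad inequality \cite{BC}, valid for convex functions with $1$-Lipschitz gradient:
\begin{equation}\label{eq:BH}
\ip{\nabla l(z)-\nabla l(z')}{z-z'}\ge\|\nabla l(z)-\nabla l(z')\|^2 .
\end{equation}
Take two pairs $(w,p)$ and $(w',p')$ with $B^\top\lambda\in\partial g(y)$ and $B^\top\lambda'\in\partial g(y')$. Let $\Delta$ denote the difference of a quantity at the two pairs. Then $\sigma:=\ip{B\Delta y}{\Delta\lambda}\ge0$. Expanding the squares gives $\|\Delta u\|^2=\|\Delta w\|_M^2-2\sigma$ and $\|\Delta v\|^2=\|\Delta w\|_M^2+2\sigma$. Hence
\begin{equation}\label{eq:norms}
\|\Delta u\|\le\|\Delta w\|_M\le\|\Delta v\|\le\sqrt2\,\|\Delta w\|_M .
\end{equation}
Put $a=(0,\Delta\lambda)$ and $b=(W\Delta x,-B\Delta y)$. Then $\Delta u=a+b$, $\Delta T=J\Delta X-a$, $\Delta v-\Delta T=b-J\Delta X$ and $\ip ab=-\sigma$. Since $J^\top(\Delta u-J\Delta X)=Q^\top\Delta p$, we obtain
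\begin{equation}\label{eq:id}
\ip{\Delta T}{\Delta v-\Delta T}=\ip{J\Delta X}{\Delta u-J\Delta X}+\sigma=\ip{\Delta Z}{\Delta p}+\sigma .
\end{equation}
At a KKT point, $X(w^*,p^*)=x^*$ and $T(w^*,p^*)=v^*$.

\subsection{Proof of Proposition~\ref{prop:err}}
\begin{proof}
Write $\delta=\delta^k$ and $h=\nabla l(z^k)-\bar p^k$, so that $e_k=h+\delta$. By \eqref{eq:step} and \eqref{eq:BH}, $\ip h{G\delta}\ge\|h\|^2$. Thus $\ip{N^\top e_k}{N^\top\delta}\ge\|N^\top\delta\|^2$, which gives $\|N^\top\delta\|\le\|N^\top e_k\|\le\eps_k$.

Let $S=\kappa I-G$ and $t=(1+\kappa)/\kappa$. Then $0\preceq S\preceq\kappa I$ and $(1+\kappa)I=t(S+G)$. Therefore
\begin{align*}
(1+\kappa)\|e_k\|^2-\|\delta\|^2-\|N^\top\delta\|^2
&=\ip\delta{S\delta}+2t\ip h{S\delta}+2t\ip h{G\delta}+t\kappa\|h\|^2\\
&\ge-t^2\ip h{Sh}+t(2+\kappa)\|h\|^2\ \ge\ t\|h\|^2\ \ge\ 0 .
\end{align*}
By the Cauchy--Schwarz inequality,
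\begin{equation}\label{eq:delta}
\|\delta\|+\|G\delta\|\le\|\delta\|+\sqrt\kappa\|N^\top\delta\|\le\sqrt{1+\kappa}\,\big(\|\delta\|^2+\|N^\top\delta\|^2\big)^{1/2}\le(1+\kappa)\|e_k\| .
\end{equation}
Since $\bar p^{k+1}-p^k=q^k+\delta$, we have $Q\F^{k+1}(\hat x^{k+1})=Z(w^{k+1},p^k)=\bar z^{k+1}+G(q^k+\delta)$. Hence
\[
e^{k+1}(\hat x^{k+1})=\nabla l\big(\bar z^{k+1}+G(q^k+\delta)\big)-\nabla l(\bar z^{k+1})+q^k+\delta .
\]
By \eqref{eq:delta}, the norm of this vector is at most $(1+\kappa)(\|q^k\|+\|e_k\|)$. The test \eqref{eq:test} now gives $\|e_{k+1}\|\le\tau(\|e_k\|+\|q^k\|)$, as claimed.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mono}}
\begin{proof}
Apply \eqref{eq:id} to $(w^{k+1},\bar p^{k+1})$ and $(w^k,\bar p^k)$. Here $\Delta v-\Delta T=r^{k+1}-r^k=:\Delta r$, and $\Delta T=N^\top\delta^k-r^{k+1}$ by \eqref{eq:step}. With \eqref{eq:BH} this gives $\ip{N^\top\delta^k-r^{k+1}}{\Delta r}\ge\|q^k\|^2$. Consequently
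\begin{align*}
\|r^{k+1}\|^2-\|r^k\|^2&=2\ip{r^{k+1}}{\Delta r}-\|\Delta r\|^2\\
&\le2\ip{N^\top\delta^k}{\Delta r}-\|\Delta r\|^2-2\|q^k\|^2\le\eps_k^2-2\|q^k\|^2,
\end{align*}
which is \eqref{eq:res}. By \eqref{eq:err} and convexity of the square,
\[
\eps_{k+1}^2\le\tau\eps_k^2+\frac{\kappa\tau^2}{1-\tau}\|q^k\|^2=\tau\eps_k^2+2\chi(1-\tau)\|q^k\|^2 .
\]
Divide by $\chi(1-\tau)$ and add \eqref{eq:res}. The terms in $q^k$ cancel, leaving $V_{k+1}\le V_k+\eps_k^2-\eps_k^2/\chi$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:growth}}
\begin{proof}
Applying \eqref{eq:id} to $(w^k,\bar p^k)$ and $(w^*,p^*)$ gives $\Gamma_k=\ip{v^k-r^k-v^*}{r^k}$. Hence, for every $\eta$,
\begin{equation}\label{eq:Gamma}
\Gamma_k\le D_k\|r^k\|,\qquad\|v^k-r^k-v^*\|^2=D_k^2-\|r^k\|^2-2\Gamma_k .
\end{equation}
By \eqref{eq:step} and \eqref{eq:err},
\[
D_{k+1}^2+2\Gamma_k\le D_k^2-\|r^k\|^2+2D_k\eps_k+\eps_k^2 .
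\]
Insert $2D_k\eps_k\le\frac\chi{k+1}D_k^2+\frac{k+1}\chi\eps_k^2$ and $\|r^k\|^2=V_k-\eps_k^2/(\chi(1-\tau))$, and add $t_{k+1}$ times \eqref{eq:mono}. This yields
\[
\Phi_{k+1}+2\Gamma_k\le\Big(1+\frac\chi{k+1}\Big)D_k^2+(t_{k+1}-1)V_k+\Big[1+\frac{k+1+\frac1{1-\tau}-(1-\chi)t_{k+1}}{\chi}\Big]\eps_k^2 .
\]
The square bracket equals $1-1/\chi<0$. Also $t_{k+1}-1=t_k+\frac\chi{1-\chi}\le(1+\frac\chi{k+1})t_k$. Thus
\[
\Phi_{k+1}+2\Gamma_k\le\Big(1+\frac\chi{k+1}\Big)\Phi_k .
\]
Since $\Gamma_k\ge0$, induction bounds the left side of \eqref{eq:growth} by $\Phi_0\prod_{j=1}^K(1+\chi/j)$. The product is at most $2\exp(\chi\sum_{j=2}^K1/j)\le2K^\chi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $C$ denote constants depending only on $\kappa$ and $\eta$. Summing \eqref{eq:mono} gives $\sum_k\eps_k^2<\infty$. By \eqref{eq:norms}, \eqref{eq:step} and \eqref{eq:err}, $\|w^{k+1}-w^k\|_M\le\|r^k\|+\eps_k$, so $R_k\le CV_k$. By \eqref{eq:Gamma} and \eqref{eq:norms}, $\|r^0\|\le D_0\le\sqrt2\|w^0-w^*\|_M$, so $\Phi_0\le CE_0$. Proposition~\ref{prop:growth} now gives
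\begin{equation}\label{eq:rates}
D_k^2\le CE_0k^\chi,\qquad V_k\le CE_0k^{-1+\chi}\qquad(k\ge1).
\end{equation}
Together with \eqref{eq:kkt}, this proves the first assertion.

For the objective, let $\mathcal G(x,y)=\Psi(x,y)-\Psi^*-\ip{\lambda^*}{Ax+By-c}$. By the KKT conditions, $\mathcal G(x,y)=\mathcal G_1(Qx)+\mathcal G_2(y)$, where
\[
\mathcal G_1(z)=l(z)-l(z^*)-\ip{p^*}{z-z^*},\qquad\mathcal G_2(y)=g(y)-g(y^*)-\ip{B^\top\lambda^*}{y-y^*}
\]
are convex and nonnegative. The subgradient inequalities at $\bar z^k$ and $y^k$ give $\mathcal G_1(\bar z^k)\le\Gamma_k$ and $\mathcal G_2(y^k)\le\Gamma_k$, and \eqref{eq:BH} gives $\|\bar p^k-p^*\|^2\le\Gamma_k$. Since $\nabla l$ is $1$-Lipschitz and $\|G\delta^k\|^2\le\kappa\eps_k^2$,
\[
\mathcal G_1(z^k)\le\mathcal G_1(\bar z^k)+\ip{\bar p^k-p^*}{G\delta^k}+\tfrac12\|G\delta^k\|^2\le\tfrac32\Gamma_k+\kappa\eps_k^2 .
\]
Therefore
\begin{equation}\label{eq:gap}
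0\le\mathcal G(x^{k+1},y^{k+1})\le\tfrac32\Gamma_k+\Gamma_{k+1}+\kappa\eps_k^2 .
\end{equation}
Using \eqref{eq:Gamma}, we obtain for every $\eta$
\begin{equation}\label{eq:obj}
|\Psi(x^{k+1},y^{k+1})-\Psi^*|\le\tfrac32D_k\|r^k\|+D_{k+1}\|r^{k+1}\|+\kappa\eps_k^2+\|\lambda^*\|\big(\|r^k\|+\eps_k\big).
\end{equation}
The second assertion follows from \eqref{eq:rates} and \eqref{eq:obj}.

Finally, $A\tilde x^K+B\tilde y^K-c=(\lambda^0-\lambda^K)/K$ has norm at most $(D_0+D_K)/K=O(K^{-1+\chi/2})$. Convexity of $\mathcal G$, \eqref{eq:gap} and \eqref{eq:growth} give $0\le\mathcal G(\tilde x^K,\tilde y^K)=O(K^{-1+\chi})$. These two bounds prove the third assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:curved}}
\begin{proof}
The derivative of $l$ along a ray from $z^*$ is nondecreasing. So \eqref{eq:curved} implies, for all $z$,
\begin{equation}\label{eq:ray}
\ip{\nabla l(z)-p^*}{z-z^*}\ge\mu\|z-z^*\|\min\{\|z-z^*\|,\varrho\}.
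\end{equation}
For two KKT points, \eqref{eq:id} reads $0=\ip{\Delta Z}{\Delta p}+\sigma$. By \eqref{eq:ray}, all KKT points then have the same $z^*$. What follows therefore applies to each of them.

Apply \eqref{eq:id} to $(w^k,p^k)$ and $(w^*,p^*)$, and use $p^k=\nabla l(z^k)-e_k$. With $d=\|z^k-z^*\|$,
\[
D_{k+1}^2+\|v^{k+1}-v^k\|^2\le D_k^2-2\ip{z^k-z^*}{p^k-p^*}\le D_k^2+2d\big(\|e_k\|-\mu\min\{d,\varrho\}\big).
\]
Treating $d\le\varrho$ and $d>\varrho$ separately, we get
\begin{equation}\label{eq:fejer}
D_{k+1}^2+\|v^{k+1}-v^k\|^2\le D_k^2+\frac{\|e_k\|^2}{2\mu}\qquad\text{whenever }\|e_k\|\le\mu\varrho .
\end{equation}

We claim that $\sum_k\|e_k\|^2<\infty$. In case (i) this is part of Theorem~\ref{thm:main}. In case (ii), we have $e^{k+1}(\hat x^{k+1})-e_k=\nabla l(z^k+N(u^{k+1}-u^k))-\nabla l(z^k)$. So \eqref{eq:test}, \eqref{eq:norms} and convexity of the square give
\[
\|e_{k+1}\|^2\le\eta\|e_k\|^2+\frac{\kappa\eta^2}{1-\eta}\|v^{k+1}-v^k\|^2 .
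\]
Summing this and using \eqref{eq:fejer}, which now holds for all $k$, we find
\[
\sum_{k<K}\|e_k\|^2\le\frac{\|e_0\|^2}{1-\eta}+\frac{\kappa\eta^2}{(1-\eta)^2}\Big(D_0^2+\frac1{2\mu}\sum_{k<K}\|e_k\|^2\Big).
\]
The claim follows because \eqref{eq:old} means $\kappa\eta^2/(1-\eta)^2<2\mu$.

In both cases \eqref{eq:fejer} holds for all large $k$. Hence $D_k$ converges and $\sum_k\|v^{k+1}-v^k\|^2<\infty$. By \eqref{eq:norms} and \eqref{eq:step}, $\sum_kR_k<\infty$ and $\sum_k\|r^k\|^2<\infty$. The objective values converge by \eqref{eq:obj}. In case (i), $V_k$ is summable and nonincreasing, so $V_k=o(1/k)$. Both rates follow from $R_k\le CV_k$ and \eqref{eq:obj}.

Let $B$ have full column rank. By \eqref{eq:norms}, $Wx^k$, $y^k$ and $\lambda^k$ are bounded. So is $Ax^k$, by \eqref{eq:kkt}, and hence so is $x^k$, since $H\succ0$. A cluster point of $w^k$ is a KKT point, by \eqref{eq:kkt} and closedness of the graph of $\partial g$. Take it as $w^*$. Then the convergent sequence $D_k$ has limit zero. Thus $y^k\to y^*$, $\lambda^k\to\lambda^*$, $Wx^k\to Wx^*$ and $Ax^k\to Ax^*$, which gives $w^k\to w^*$.
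\end{proof}

\subsection{Proof of Corollary~\ref{cor:plq}}
\begin{proof}
We use two known facts. First, the graph of the subdifferential of a closed, proper, convex, piecewise linear-quadratic function is a finite union of polyhedra \cite[Proposition~12.30]{RW}. Second, if the graph of a multifunction $\mathcal S$ is such a union and $\mathcal S(0)\ne\emptyset$, then there is $C_1$ such that $\operatorname{dist}(v,\mathcal S(0))\le C_1\|r\|$ for all sufficiently small $r$ and all $v\in\mathcal S(r)$ \cite{Rob}.

By the first fact, the pairs $(w,p)$ with $B^\top\lambda\in\partial g(y)$ and $p=\nabla l(Z(w,p))$ form a finite union of polyhedra. So does their image under the affine map $(w,p)\mapsto(v(w)-T(w,p),v(w))$. Let $\mathcal S$ have this image as its graph. Then $v^k\in\mathcal S(r^k)$ and $v^*\in\mathcal S(0)$. If such a pair has $v(w)=T(w,p)$, then $X=X(w,p)$ satisfies $WX=Wx$, $AX+By=c$ and $Q^\top p=J^\top(u(w)-JX)=A^\top\lambda$. Thus $(X,y,\lambda)$ is a KKT point with the same value of $v$. So $\mathcal S(0)$ is the image of the KKT set under $v$.

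By \eqref{eq:rates}, $r^k\to0$. Hence $\operatorname{dist}(v^k,\mathcal S(0))^2\le C_1^2V_k$ for all large $k$. For such $k$, apply Proposition~\ref{prop:growth} to the run started at $w^k$, and minimize over KKT points:
\[
V_{k+j}\le\frac{2j^\chi}{t_j}\,(C_1^2+t_0)\,V_k\qquad(j\ge1).
\]
Since $\chi<1$, some fixed $j$ makes the factor at most $1/2$. As $V_k$ is nonincreasing, it decays geometrically. So do $R_k$ and $\|v^{k+1}-v^k\|$. Hence $D_k$ is bounded, and \eqref{eq:obj} gives the claim on the objective. If $B$ has full column rank, then $Wx^k$, $y^k$, $\lambda^k$ and $Ax^k=c-By^k+\lambda^{k-1}-\lambda^k$ converge R-linearly, and hence so does $x^k$. The limit is a KKT point by \eqref{eq:kkt}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

We identify $\C^n$ with $\mathbb R^{2n}$ and write $a^\Hm$ for the conjugate transpose. The next lemma produces runs that rotate forever.

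\begin{lem}\label{lem:rot}
Let $\mu,m\in(0,1]$ and $S=\operatorname{diag}(1,\mu)$. Let $\zeta$ be the complex number with $|\zeta|=1$, $|\zeta-1|=m$ and $\im\zeta>0$. For $z,p\in\C^2$ with $z\ne0$, put
\[
\gamma=z^\Hm p,\qquad d=Sz-p,\qquad\tilde d=d+(\zeta-1)S(z+\kappa p).
\]
Suppose that $\|d\|\le\eta\|\tilde d\|$ and
\begin{equation}\label{eq:orbit}
-\re\gamma\ge\frac m2|\im\gamma|+m^2\max\{\|z\|^2/\kappa,\ \kappa\|p\|^2\}.
\end{equation}
Then there are an instance with $l(\xi)=\frac12\xi^\Hm S\xi$ and $G=\kappa I$, and a run on it for which $\|w^{k+1}-w^k\|_M$ is a positive constant. In particular $\eta^*(\kappa,\mu)\le\eta$.
\end{lem}

\begin{proof}
Let $\varpi=1-\bar\zeta$. Then $|\varpi|=m$, $\re\varpi=m^2/2$ and $\im\varpi=m\sqrt{1-m^2/4}\ge m(1-m^2)$. For $\alpha_1,\alpha_2\ge0$ define vectors in $\C^4$ by
\[
a=(z/\sqrt\kappa,\alpha_1,0),\qquad a'=(\sqrt\kappa\,p,0,\alpha_2),\qquad b=\frac{a+\varpi a'}{1+\varpi},\qquad\lambda=\frac{a'+\varpi a}{1+\varpi}.
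\]
Since $1-\zeta=-\zeta\varpi$ and $\zeta(1-\varpi)=1$,
\begin{equation}\label{eq:ab}
b+\lambda=a+a',\qquad\zeta b+(1-\zeta)\lambda=a .
\end{equation}
Also $a^\Hm a'=\gamma$, so $|1+\varpi|^2\,b^\Hm\lambda=\gamma+m^2\bar\gamma+\varpi\|a\|^2+\bar\varpi\|a'\|^2$. This vanishes exactly when $\|a\|^2$ and $\|a'\|^2$ equal, respectively,
\[
-\frac{1+m^2}{m^2}\re\gamma\mp\frac{1-m^2}{2\im\varpi}\im\gamma .
\]
By \eqref{eq:orbit}, both numbers are at least $\max\{\|z\|^2/\kappa,\kappa\|p\|^2\}$. We can therefore choose $\alpha_1,\alpha_2$ so that $b^\Hm\lambda=0$.

Take $x\in\C^3$, $y\in\C$, $Ax=(x,0)$, $By=-yb$, $Qx=\sqrt\kappa(x_1,x_2)$, and let $W,c,g$ vanish. Then $H=I$, $G=\kappa I$, and the origin is a KKT point. For all integers $k$ put
\[
x^{k+1}=\zeta^kA^\Hm a,\qquad y^k=\zeta^k,\qquad\lambda^k=\zeta^k\lambda,\qquad\hat x^{k+1}=\zeta^k(S^{-1}p/\sqrt\kappa,\,0).
\]
Then $p^k=\zeta^kp$. The $x$-update in \eqref{eq:iter} follows from the first identity in \eqref{eq:ab} and $A^\Hm a'=Q^\Hm p$. The $\lambda$-update follows from the second identity. The $y$-update is then equivalent to $b^\Hm\lambda^{k+1}=0$, which holds. Moreover $e_k=\zeta^kd$ and
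\[
e^k(\hat x^k)=S\big(\zeta^k(z+\kappa p)-\kappa\zeta^{k-1}p\big)-\zeta^{k-1}p=\zeta^{k-1}\tilde d,
\]
so \eqref{eq:test} holds. Finally, $\|w^{k+1}-w^k\|_M^2=m^2(\|b\|^2+\|\lambda\|^2)$, which is positive by \eqref{eq:ab} because $a\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
\emph{Lower bound.} Condition \eqref{eq:new} is equivalent to
\[
0<\frac\eta{1-\eta}<\frac{\sqrt2}{\sqrt\kappa\,(1+\kappa+\sqrt{2\kappa})}.
\]
Since $\sqrt{2\kappa}\le(1+\kappa)/\sqrt2$, the right side exceeds $4/(5\sqrt\kappa(1+\kappa))$. Condition \eqref{eq:old} is equivalent to $0<\eta/(1-\eta)<\sqrt{2\mu/\kappa}$. The lower bound follows from Theorems~\ref{thm:main} and~\ref{thm:curved}.

For the upper bounds, note that $\eta^*$ is nonincreasing in $\kappa$ and nondecreasing in $\mu$.

\emph{The case $\kappa\le100$.} First let $\kappa$ be small. In Lemma~\ref{lem:rot} take $\mu=1$, $m=\sqrt\kappa/2$, $z=(1,0)$ and $p=(-1-2i,0)$. Condition \eqref{eq:orbit} reads $1\ge\sqrt\kappa/2+1/4$, which is true. We have $\|d\|^2=8$. As $\zeta-1=im+O(m^2)$, we also have $\|\tilde d\|^2=8+4m+O(m^2)$. So $\|d\|/\|\tilde d\|=1-\sqrt\kappa/8+O(\kappa)$. By monotonicity there is an absolute constant $\kappa_0>0$ such that
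\[
\frac{\eta^*}{1-\eta^*}\le\frac9{\sqrt{\min\{\kappa,\kappa_0\}}}\qquad\text{for all }\kappa,\mu .
\]
This suffices for $\kappa\le100$, where $\Xi\ge1/(101\sqrt\kappa)$.

\emph{The case $\kappa>100$.} Apply the lemma with $\mu'=\max\{\mu,\kappa^{-2}\}$ in place of $\mu$, and with
\[
m^2=\frac1{3\kappa},\qquad z=\big(\sqrt{\mu'/2},\,1\big),\qquad p=\big(\sqrt{\mu'/2},\,-\mu'\big).
\]
Then $\gamma=-\mu'/2$, $\|z\|^2\le3/2$ and $\|p\|^2\le3\mu'/2$, so \eqref{eq:orbit} holds. Also $d=(0,2\mu')$ and $|\tilde d_1|=m(1+\kappa)\sqrt{\mu'/2}\ge\sqrt{\mu'\kappa/6}$. Hence $\eta^*\le5\sqrt{\mu'/\kappa}\le1/2$, and $\eta^*/(1-\eta^*)\le10\sqrt{\mu'/\kappa}\le11\,\Xi$.

\emph{The case $\mu=0$.} Fix $\kappa>0$ and $\eta\in(0,1)$ with $\vartheta:=\eta/(1-\eta^2)>2\,\Xi$. We can then choose $\nu$ with $2/\kappa<\nu<\vartheta(1+\kappa)/\sqrt\kappa$. Apply the lemma with modulus $m^3$, where $m\to0$. Put $\rho=m(1+\kappa)/\sqrt\kappa$, $h=(\zeta-1)\rho$, and
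\[
z=\Big(\frac{\rho+\kappa\eta\vartheta h}{1+\kappa},\ 1\Big),\qquad p=\Big(\frac{\rho-\eta\vartheta h}{1+\kappa},\ -\nu m^2\Big).
\]
Then $\gamma=(1/\kappa-\nu)m^2+O(m^3)$, and the right side of \eqref{eq:orbit} is $m^2/\kappa+O(m^3)$. So \eqref{eq:orbit} holds for small $m$. Next, $d_1=\eta\vartheta h$ and $\tilde d_1=h/(1-\eta^2)$, while $d_2$ and $\tilde d_2$ are both $\nu m^2+O(m^3)$. Thus
\[
\eta^2\|\tilde d\|^2-\|d\|^2=(1-\eta^2)\Big(\frac{\vartheta^2(1+\kappa)^2}\kappa-\nu^2\Big)m^4+O(m^5)>0
\]
for small $m$, and so $\eta^*(\kappa,0)\le\eta$. It follows that $\eta^*/(1-(\eta^*)^2)\le2\,\Xi$, which implies $\eta^*/(1-\eta^*)\le4\,\Xi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exp}}
\begin{proof}
The instance is a direct sum of blocks, with $B=0$, $c=0$ and $g=0$. The variable $y$ plays no role, and the origin is a KKT point.

\emph{Step 1: one block.} A block has variables $w=(x_1,x_2,\lambda)\in\C^3$, a small parameter $\omega>0$, and data
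\[
A=\omega(\sqrt\kappa,\ 1),\quad W=(I-A^\top A)^{1/2},\quad Q=\sqrt\kappa I,\quad l(z)=\tfrac12|z_1|^2+\tfrac12\max\{|z_2|-\varrho,0\}^2 .
\]
The radius $\varrho>0$ is chosen in Step 4. Here $H=I$ and $G=\kappa I$. The loss is convex, and $\nabla l$ is $1$-Lipschitz and maps onto $\C^2$. So for any \emph{control} $\varphi^k\in\C$ we can choose $\hat x^{k+1}$ with
\[
p^k=\big(\sqrt\kappa\,s_1^k/(1+\kappa),\ -\varphi^k/\sqrt\kappa\big),\qquad\text{where }s^k=x^k+A^\top(\lambda^k-Ax^k).
\]
Then \eqref{eq:iter} becomes
\begin{equation}\label{eq:block}
x_1^{k+1}=\frac{s_1^k}{1+\kappa},\qquad x_2^{k+1}=s_2^k+\varphi^k,\qquad\lambda^{k+1}=\lambda^k-Ax^{k+1}.
\end{equation}
This has the form $w^{k+1}=P_\omega w^k+\varphi^k(0,1,-\omega)$, with a real matrix $P_\omega$ that does not depend on $\varrho$.

Put $Y_k=\sqrt\kappa(x_1^{k+1}-x_1^k)$, which depends only on $w^k$. If $\sqrt\kappa|x_2^{k+1}|\le\varrho$, then $e_k=(0,\varphi^k/\sqrt\kappa)$. For $k\ge1$, the first component of $e^k(\hat x^k)$ is $\sqrt\kappa(s_1^k-s_1^{k-1})=(1+\kappa)Y_k$. Let $\Lambda=\tau\sqrt\kappa$. In a direct sum of blocks with $\varrho$ large enough, the test \eqref{eq:test} therefore holds if all controls vanish, or if $k\ge1$ and
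\begin{equation}\label{eq:budget}
\Big(\sum_{\text{blocks}}|\varphi^k|^2\Big)^{1/2}\le\Lambda|Y_k|\quad\text{for the $Y_k$ of some block.}
\end{equation}

\emph{Step 2: the spectrum.} All limits are for $\omega\to0$ with $\kappa$ fixed. By \eqref{eq:block}, a vector with $x_2=1$ is an eigenvector of $P_\omega$ with eigenvalue $1+t$ near $1$ exactly when
\[
\lambda-Ax=\frac t\omega,\qquad x_1=\frac{\sqrt\kappa\,t}{\kappa+(1+\kappa)t},\qquad t^2=-\omega^2(1+2t)(1+\sqrt\kappa\,x_1).
\]
The last equation has the form $t^2=-\omega^2(1+3t+O(t^2))$. Taking a square root and applying the implicit function theorem gives a solution $t=i\omega-\frac32\omega^2+O(\omega^3)$. So $P_\omega$ has the eigenvalue
\[
\zeta=\exp\big(i\omega-\omega^2+O(\omega^3)\big).
\]
Its eigenvector $w_+$ tends to $(0,1,i)$ and has $\sqrt\kappa\,x_1=(1+o(1))i\omega$. A second eigenpair is $(\bar\zeta,\bar w_+)$. Since $P_0=\operatorname{diag}(1/(1+\kappa),1,1)$, the third eigenvalue $\zeta_0$ tends to $1/(1+\kappa)$, with an eigenvector tending to $(1,0,0)$.

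The three limit vectors are independent. Let $\psi(w)$ be the coefficient of $w_+$ when $w$ is expanded in the eigenbasis. This functional tends to $(x_2-i\lambda)/2$, and $\|\cdot\|_M$ tends to the Euclidean norm. Hence $|\psi(w)|\le\|w\|_M$ for small $\omega$. With $\psi_k=\psi(w^k)$,
\begin{equation}\label{eq:psi}
\psi_{k+1}=\zeta\psi_k+\gamma_\omega\varphi^k,\qquad\gamma_\omega\to\tfrac12 .
\end{equation}

\emph{Step 3: three properties of a block.} Let $\omega=n^{-1/2}$ with $n$ an integer. Then $|\zeta|^n\to\exp(-1)$. We claim that there is $n_0=n_0(\kappa)$ such that the following statements hold for all $n\ge n_0$.

\begin{itemize}
\item[(a)] If $w^0=0$ and the phases of the controls make $\gamma_\omega\varphi^k\zeta^{-k-1}$ real and nonnegative for $k<n$, then $|\psi_n|\ge\frac16\sum_{k<n}|\varphi^k|$.
\item[(b)] If $\varphi^k=0$ for $k_1\le k<k_1+n$, then $|\psi_{k_1+n}|\ge\frac13|\psi_{k_1}|$, and $\|w^{k+1}-w^k\|_M\ge|\psi_{k_1}|/(3\sqrt n)$ for these $k$.
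\item[(c)] If $\varphi^k=0$ for $n\le k<2n$, then $\sum_{k=n}^{2n-1}|Y_k|\ge\frac35|\psi_n|$.
\end{itemize}

For (a), \eqref{eq:psi} gives $|\psi_n|\ge|\gamma_\omega||\zeta|^n\sum_{k<n}|\varphi^k|$, and $\frac12\exp(-1)>\frac16$. For (b), use $|\psi_k|=|\zeta|^{k-k_1}|\psi_{k_1}|$, $\|w^{k+1}-w^k\|_M\ge|\zeta-1||\psi_k|$ and $\exp(-1)>\frac13$.

For (c), expand $w^n$ in the eigenbasis. For $0\le k<n$,
\[
Y_{n+k}=a_+\zeta^k+a_-\bar\zeta^k+a_0\zeta_0^k,\qquad|a_+|=(1+o(1))\,|\psi_n|/n .
\]
Let $h=\lfloor\pi/(2\omega)\rfloor$, so that $\zeta^h\to i$ and $\zeta_0^h\to0$. The following combination removes $a_-$ and $a_0$. For $0\le k<n-2h$,
\[
Y_{n+k+2h}-(\bar\zeta^h+\zeta_0^h)Y_{n+k+h}+\bar\zeta^h\zeta_0^h\,Y_{n+k}=a_+\zeta^k(\zeta^h-\bar\zeta^h)(\zeta^h-\zeta_0^h).
\]
Take moduli and sum over these $k$. Since $h=o(n)$,
\[
(2+o(1))\sum_{k=n}^{2n-1}|Y_k|\ge(2+o(1))\big(1-\exp(-1)\big)|\psi_n| .
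\]
The $o(1)$ terms do not depend on the state, and $1-\exp(-1)>\frac35$. This proves (c).

\emph{Step 4: the direct sum.} By \eqref{eq:new}, $\Lambda^2=2(1-\tau)^2\chi<2$. Let $\nu=\lceil400/\Lambda^2\rceil$. Then $\nu\le402/\Lambda^2$, so $\chi'\le2/\nu<1$. Put $n_j=2^jn_0$, and let $j_K$ be the least positive multiple of $\nu$ with $n_{j_K}>K$. Take the direct sum of the blocks $j=0,\dots,j_K-1$, where block $j$ has $\omega=n_j^{-1/2}$. Its dimension is $O(\log K)$. We say that block $j$ belongs to group $\lfloor j/\nu\rfloor$.

Each block of group $0$ starts at its eigenvector $w_+$, and all other blocks start at zero. For $k<n_0$ all controls vanish. For $n_j\le k<n_{j+1}$, let $Y_k$ refer to block $j$. Each block of group $\lfloor j/\nu\rfloor+1$, if that group exists, then receives a control of modulus $\Lambda|Y_k|/\sqrt\nu$ with the phase required in (a). All other controls vanish. Thus \eqref{eq:budget} holds.

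Choose $\varrho$ larger than all the numbers $\sqrt\kappa|x_2^k|$ with $k\le n_{j_K}$, over all blocks. From iteration $n_{j_K}$ on, solve the subproblems exactly. By Step 1 this is a run. Since $e_0=0$, the number $E_0=\|w^0\|_M^2>0$ does not depend on $K$.

Block $j$ receives no control at times $k\ge n_j$. Let $b_j$ be the value of $|\psi_{n_j}|$ in block $j$. By (b), $b_j\ge1/3$ in group $0$. Suppose that $b_j\ge b$ throughout one group. By (c), each block of the next group receives controls of total modulus at least $\nu\cdot\frac35b\cdot\Lambda/\sqrt\nu$. By (a), each such block has $b_j\ge\sqrt\nu\Lambda b/10\ge2b$. By induction, $b_j\ge2^{\lfloor j/\nu\rfloor}/3$ for all $j<j_K$.

For $n_j\le k<n_{j+1}$ with $j<j_K$, we have $2^j>k/(2n_0)$. Applying (b) to block $j$ gives
\[
R_k\ge\frac{4^{\lfloor j/\nu\rfloor}}{81\,n_j}\ge\frac1{324\,k}\Big(\frac k{2n_0}\Big)^{2/\nu}.
\]
For $k<n_0$, applying (b) to block $0$ gives $R_k\ge1/(9n_0)$. Since $\chi'\le2/\nu<1$, and since $n_0$, $\nu$ and $E_0$ depend only on $\kappa$ and $\eta$, the theorem follows.
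\end{proof}

\end{document}
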